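# Non-Lipschitz Optimal Losses on Lipschitz Densities: Sharp Exponents for the Loss-Sensitive GAN

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi's Loss-Sensitive GAN (LS-GAN) assumes a Lipschitz data density and accordingly searches for a Lipschitz loss function. We determine how much regularity the densities actually give to the best loss against a fixed generator. We work on $[0,1]^d$, $d\ge2$, with the Euclidean margin and with real and generated densities bounded above and away from zero.

For Lipschitz densities that are uniformly close, every optimal loss is Hölder continuous with exponent $1/(2d-1)$ away from the boundary, and an example shows that this exponent cannot be increased. Without the closeness and boundary restrictions, densities of smoothness $s<d$ give the sharp exponent $s/d$ in the mean, while smoothness $s>d$ gives bounded variation. Finally, for Lipschitz densities and $d\ge4$, requiring the loss to be $\kappa$-Lipschitz raises the optimal objective by order $\kappa^{-(d+1)/(d-1)}$ in the worst case. The upper bounds hold for every balancing parameter $\lambda$. The matching examples require $\lambda\ge1$, and the first requires $\lambda$ to be sufficiently large.

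## 1. Introduction

A Generative Adversarial Net (GAN) [2] alternates between improving a generator and fitting a function that separates its samples from real ones. In the LS-GAN of Qi [1], this function is a nonnegative loss. It is trained so that the loss of a generated sample exceeds that of a real sample by at least the distance between them.

The theory in [1] passes from a prior on the data to a restriction on the loss. The data density is assumed Lipschitz, and the loss is sought in the same Lipschitz class. This class is large enough to prove consistency at an equilibrium, and its Lipschitz constant enters the generalization bound. During training, however, the loss is fitted against generators that are not at equilibrium. This raises a question: *if both densities are Lipschitz, is there a Lipschitz optimal loss? If not, how regular is an optimal loss, and what does the Lipschitz restriction cost?*

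For the classic GAN the answer is immediate. Its optimal discriminator $p/(p+q)$ is as smooth as the positive densities $p$ and $q$. The LS-GAN compares samples in pairs, so its optimal loss solves a nonlocal equation, and the answer depends on the dimension.

### 1.1 Objective: The Exact Hölder Exponent

Throughout, the domain is the unit cube in dimension $d\ge2$, the margin is Euclidean, and the densities are bounded above and away from zero.

Our main result concerns Lipschitz densities that are uniformly close. Away from the boundary, every optimal loss is Hölder continuous with exponent
$$\frac1{2d-1}.$$
For a sufficiently large balancing parameter $\lambda$, we construct such densities for which no optimal loss has a larger exponent. In the limit $\lambda=\infty$, the real density is uniform and the generated density is arbitrarily close to it in Lipschitz norm. Thus the sufficiency of Lipschitz losses at equilibrium does not extend to any neighborhood of the equilibrium.

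### 1.2 Extensions: Smoother Densities and Bounded Lipschitz Constants

Two further results hold on the whole cube and do not require the densities to be close. Their lower bounds assume $\lambda\ge1$.

First, we measure the increments of the loss in the mean. Densities of smoothness $s<d$ give exactly the exponent $s/d$ in the worst case. The total variation of optimal losses is uniformly bounded over the smoothness class when $s>d$, and unbounded when $s<d$.

Second, for Lipschitz densities and $d\ge4$, the worst-case cost of bounding the Lipschitz constant of the loss by $\kappa$ has order $\kappa^{-(d+1)/(d-1)}$. For $d=3$ the same holds up to a logarithm.

### 1.3 Paper Structure

Section 2 discusses earlier work, and Section 3 derives the optimality condition. Section 4 gives the sharp Hölder exponent, Section 5 treats regularity in the mean, and Section 6 treats the Lipschitz constraint. Section 7 concludes. The proofs are in the appendices.

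## 2. Related Work

The closest work is [1]. Its non-parametric analysis describes minimizers of the empirical objective within a prescribed Lipschitz class. It does not study the minimizers obtained when the constraint is removed, and we know of no earlier regularity estimate for them. Our results do not conflict with its consistency theorem, which concerns equilibria.

The Wasserstein GAN [3] has a Lipschitz critic by definition. Petzka et al. [4] consider one-sided penalties in place of that constraint, including a penalty on pairs of samples. Zhou et al. [5] study optimal discriminators when the Lipschitz constant itself is penalized, and Milne and Nachman [6] relate gradient penalties to congested transport. By identity (2) below, the LS-GAN objective is also a Wasserstein-type objective with a pairwise penalty. We determine how much regularity this penalty enforces.

With a constant margin, the pairwise hinge is a standard ranking loss. Uematsu and Lee [7] show that its minimizers can have ties. A hinge of two separate potentials appears in the dual of capacity-constrained transport, for which Korman, McCann and Seis [8] prove existence and ask about regularity. Our problem has a single potential, and we do not address their question.

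Several of our tools are borrowed. The function $H$ in Section 3 is an analogue of Geroch's volume time function in Lorentzian geometry [9]. Section 5 uses the principle that a rapidly oscillating smooth function must be small, which also underlies the regularity theory of roots of smooth functions [10]. We further use the Phragmén–Brouwer property [11] and Moreau's proximal map [12].

## 3. Optimal Losses of the LS-GAN

Let $\mathcal D=[0,1]^d$. We write $|\cdot|$ for both the Euclidean norm and Lebesgue measure. The real and generated distributions $P,Q$ on $\mathcal D$ have densities $p,q$, and $\rho=q/p$. The following assumption is in force throughout.

**Assumption 1.** *We have $d\ge2$ and $b\le p,q\le1/b$ on $\mathcal D$ for some $b\in(0,1]$.*

In particular, $\rho$ is Lipschitz if $p$ and $q$ are. Unless stated otherwise, $c,C>0$ depend only on $d$ and $b$. No constant depends on $\lambda$.

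After division by $\lambda$, the objective for the loss in [1] is
$$S(L)=\frac1\lambda\int Lp+\iint\big(|x-y|+L(x)-L(y)\big)_+\,p(x)q(y)\,dx\,dy.\tag{1}$$
We allow $\lambda\in(0,\infty]$ and put $\tau=1+1/\lambda$. An *optimal loss* minimizes $S$ over all nonnegative integrable functions. Since $t_+=t+(-t)_+$,
$$J(L):=S(L)-S(0)=\int(\tau p-q)L+\iint\big(L(y)-L(x)-|x-y|\big)_+\,p(x)q(y)\,dx\,dy.\tag{2}$$
The last term charges the pairs on which $L$ fails to be $1$-Lipschitz.

To keep track of these pairs, write $(x,t)\preceq(x',t')$ if $t'-t\ge|x-x'|$. For $\xi=(x,t)$, define
$$A^-(\xi)=\{y\in\mathcal D:L(y)<t-|x-y|\},\qquad A^+(\xi)=\{y\in\mathcal D:L(y)>t+|x-y|\},$$
$$H(\xi)=|A^-(\xi)|-|A^+(\xi)|.$$
By the triangle inequality, $A^-$ grows and $A^+$ shrinks along $\preceq$. Hence $H$ is nondecreasing. Write $\hat x=(x,L(x))$ and
$$D_L(x)=\tau-Q(A^+(\hat x))-\rho(x)\big(1-P(A^-(\hat x))\big).$$

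**Lemma 1.** *Optimal losses exist, and each has essential oscillation at most $2M$, where $M=M(d,b)$. An integrable $L\ge0$ is optimal if and only if, almost everywhere,*
$$D_L\ge0,\qquad D_L=0\ \text{ on }\{L>0\}.\tag{3}$$
*If $L,L'$ are optimal, then $L'(y)-L'(x)\ge|x-y|$ for almost every pair with $L(y)-L(x)>|x-y|$.*

From now on, $L$ is an optimal loss and $E$ is a set of full measure on which (3) and the oscillation bound hold. The densities control $L$ through the following inequality.

**Lemma 2.** *If $x,x'\in E$ and $\hat x\preceq\hat x'$, then*
$$H(\hat x')-H(\hat x)\le b^{-3}\big(\rho(x')-\rho(x)\big)_+.$$

Both lemmas are proved in Appendix A. They reduce regularity to a geometric question: how slowly can $H$ increase while $L$ rises steeply?

## 4. Theoretical Analysis: The Sharp Hölder Exponent

### 4.1 Hölder Continuity

Put
$$\delta=\sup\rho-\inf\rho,\qquad \eta=\sup_{x,x'\in E}\big(L(x')-L(x)-|x-x'|\big).$$
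Note that $\delta\le2\|p-q\|_\infty/b$. We first show that $L$ is nearly $1$-Lipschitz when $\delta$ is small.

**Lemma 3.** *We have $\eta\le C\delta^{1/d}$, and some $1$-Lipschitz function $g$ satisfies $|L-g|\le\eta$ on $E$. Moreover, $|H(\hat x)|\le b^{-3}\delta$ on $E$.*

The proof is in Appendix B. This lemma still allows jumps. The next one, our main lemma, excludes them.

**Lemma 4.** *Let $\rho$ be $K$-Lipschitz with $K\ge1$, let $0<R<1/2$, and suppose $\delta\le cR^d$. If $x\in E\cap[R,1-R]^d$, $x'\in E$ and $e:=L(x')-L(x)-|x-x'|>0$, then*
$$H(\hat x')-H(\hat x)\ge cK^{-2}R^{d-1}e^{2d-1}.$$

Appendix C gives the proof, whose idea is as follows. If $H$ barely increases near a point, the graph of $L$ can cross the double cone at that point only through very thin walls. By Lemma 2, $H$ barely increases on those walls either. This forces every wall surrounding the point to be surrounded by a further wall, which cannot continue indefinitely.

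Lemmas 2 and 4 together give the first theorem.

**Theorem 1.** *Let $\rho$ be $K$-Lipschitz with $K\ge1$, let $0<R<1/2$, and suppose $\delta\le cR^d$. For every $\lambda\in(0,\infty]$, every optimal loss has a version satisfying*
$$|L(x)-L(x')|\le|x-x'|+C\big(K^3R^{1-d}\,|x-x'|\big)^{1/(2d-1)}\qquad\text{on }[R,1-R]^d.$$

### 4.2 A Matching Example

**Theorem 2.** *Let $\lambda\in[1,\infty]$, $\varepsilon>0$ and $p\equiv1$. There is a density $q$, with $1/3\le q\le3$ and Lipschitz constant at most $\varepsilon+C_d/\lambda$, for which no optimal loss has an $\alpha$-Hölder version on $[1/4,3/4]^d$ for any $\alpha>1/(2d-1)$.*

When $\varepsilon$ and $1/\lambda$ are small in terms of $d$, this example meets the hypotheses of Theorem 1 with $R=1/4$. The exponent is therefore sharp.

The construction, in Appendix D, uses craters with a spike at the center. A crater of radius and depth of order $a$ can have a wall of thickness $a^d$, and hence of volume $a^{2d-1}$. Cones from the middle of the spike meet this wall but miss all flat parts of the graph. The spike can therefore rise by $a$ over a distance of order $a^{2d-1}$.

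## 5. Regularity in the Mean

Points like those on the spike are rare. To quantify this, put
$$V^+(x;a)=H(x,L(x)+a)-H(\hat x),\qquad V^-(x;a)=H(\hat x)-H(x,L(x)-a).$$

**Lemma 5.** *For $0<a\le2M$, $v\ge0$ and either sign,*
$$|\{x\in E:V^\pm(x;a)\le v\}|\le Cv/a^d.$$

For $s>0$ and $k=\lceil s\rceil$, write $\rho\in\mathcal C^s(K)$ if $\rho$ is $k-1$ times continuously differentiable and its partial derivatives of order $k-1$ are $(s-k+1)$-Hölder with constant $K$. Thus $s=1$ is the Lipschitz case. With $\mathbf e_j$ denoting the coordinate vectors, define
$$\omega(L,h)=\max_j\int_{\{x:\ x,\,x+h\mathbf e_j\in\mathcal D\}}|L(x+h\mathbf e_j)-L(x)|\,dx.$$

**Theorem 3.** *(i) If $\rho\in\mathcal C^s(K)$, then for all $\lambda\in(0,\infty]$ and $0<h\le1/2$, every optimal loss satisfies*
$$\omega(L,h)\le C_{d,b,s,K}\begin{cases}h^{s/d},&s<d,\\ h\,(\log(1/h))^{1/d},&s=d,\\ h,&s>d.\end{cases}$$

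*(ii) Let $0<s<d$, $\lambda\in[1,\infty]$ and $p\equiv1$. There are $K_0,h_0,c>0$, depending only on $d$ and $s$, with the following property. For each $h\in(0,h_0]$ there is a density $q\in\mathcal C^s(K_0)$, with $1/3\le q\le3$, for which every optimal loss has $\omega(L,h)\ge ch^{s/d}$.*

Lemma 5 and part (i) are proved in Appendix E, and part (ii) in Appendix G.

**Remark 1.** The generator is updated through $\nabla L$. The total mass of this gradient, that is, the total variation of $L$, is comparable to $\sup_h\omega(L,h)/h$. It is thus uniformly bounded over the class for $s>d$. For $s<d$ it can be arbitrarily large.

## 6. The Cost of Bounded Lipschitz Constants

Let $S^*$ be the minimum of (1). Let $S^*_\kappa$ be its infimum over nonnegative $\kappa$-Lipschitz losses, the class used in [1].

**Theorem 4.** *Let $\kappa\ge1$.*

*(i) If $\rho$ is $K$-Lipschitz, then for all $\lambda\in(0,\infty]$,*
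$$S^*_\kappa-S^*\le C_{d,b,K}\begin{cases}\kappa^{-(d+1)/(d-1)},&d\ge4,\\ \kappa^{-2}\log(2\kappa),&d=3.\end{cases}$$

*(ii) Let $0<s<d$, $\lambda\in[1,\infty]$ and $p\equiv1$. Some density $q\in\mathcal C^s(K_0)$ with $1/3\le q\le3$, depending on $\kappa$, has*
$$S^*_\kappa-S^*\ge c_{d,s}\,\kappa^{-s(d+1)/(d-s)}.$$

The bounds match for $s=1$ and $d\ge4$. They are proved in Appendices F and G.

**Remark 2.** For $d\ge4$, approximating $S^*$ within $\varepsilon$ uniformly over this Lipschitz class requires $\kappa$ of order $\varepsilon^{-(d-1)/(d+1)}$, whatever architecture is used. The factor $(\kappa+1)^2/\varepsilon^2$ in the generalization bound of [1, Theorem 2] then has order $\varepsilon^{-4d/(d+1)}$. This limits what that bound can certify. It is not a lower bound on the number of samples.

## 7. Conclusions

For the Euclidean margin, Lipschitz densities bounded away from zero do not guarantee a Lipschitz optimal loss. When the densities are uniformly close, the exact guarantee in the interior is Hölder continuity of order $1/(2d-1)$. A uniform bound on the total variation appears only once the smoothness passes $d$. For $d\ge4$, we also found the exact worst-case order of the cost of a Lipschitz constraint.

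We have not determined the pointwise exponent at the boundary or for densities that are far apart. Also open are the logarithms in Theorems 3 and 4, the sharp cost for $d=2$, and the case of the $\ell_1$ margin preferred in the experiments of [1].

## Appendix A. Proof of Lemmas 1 and 2

**Existence.** Suppose $S(L)\le S(0)\le\sqrt d$, and let $m$ be a Lebesgue median of $L$. Since
$$S(L)\ge b^2\iint(L(x)-L(y))_+\,dx\,dy\ge\frac{b^2}2\int|L-m|,$$
we can choose $M=M(d,b)>\sqrt d$ so that $|\{|L-m|>M-\sqrt d\}|\le b^4/4$.

Subtract $u=(L-m-M)_+$ from $L$. For pairs with $u(y)=0$, the hinge in (1) decreases by $u(x)$. For the other pairs it increases by at most $u(y)$, and only if $L(x)>m+M-\sqrt d$. So the double integral decreases by at least $(b^2/2-b^2/4)\int u$. The same argument applies to truncation from below at $m-M$.

After both truncations, subtract $(m-M)_+$. The result lies between $0$ and $\min(L,2M)$. Its objective is no larger, and is strictly smaller unless $|L-m|\le M$ almost everywhere. This proves the oscillation bound. It also proves existence, because $S$ is convex and continuous on $L^2$ and $\{0\le L\le2M\}$ is weakly compact.

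**Optimality.** For integrable $L,L'$, put $e(x,y)=L(y)-L(x)-|x-y|$ and define $e'$ likewise. From (2),
$$J(L')-J(L)=\int pD_L\,(L'-L)+\iint\big(e'_+-\mathbf 1_{\{e>0\}}e'\big)\,p(x)q(y)\,dx\,dy.\tag{4}$$
The last integrand is nonnegative, so (3) implies optimality.

For the converse, we first show that $\{e=0\}$ is null. For $x\ne x'$, the sets $\{y:e(x,y)=0\}$ and $\{y:e(x',y)=0\}$ intersect inside a level set of $|x-y|-|x'-y|$. This level set is null because $d\ge2$. So only countably many of these sets have positive measure, and Fubini's theorem applies.

For $L'=L+tu$ with $u$ bounded, the last term in (4) is therefore $o(t)$ by dominated convergence. Take $u=\mathbf 1_F$ for arbitrary measurable $F$, and $u=-\mathbf 1_F$ for $F\subset\{L>1/n\}$. This gives (3).

If $L$ and $L'$ are both optimal, the two terms on the right of (4) are nonnegative and sum to zero. Hence $e'\ge0$ almost everywhere on $\{e>0\}$.

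**Comparison.** For any measurable $L$ and $\hat x\preceq\hat x'$,
$$\begin{aligned}D_L(x')-D_L(x)={}&Q\big(A^+(\hat x)\setminus A^+(\hat x')\big)+\rho(x')P\big(A^-(\hat x')\setminus A^-(\hat x)\big)\\&-(\rho(x')-\rho(x))\big(1-P(A^-(\hat x))\big).\end{aligned}$$
Since $\rho\ge b^2$, this yields
$$D_L(x')-D_L(x)\ge b^3\big(H(\hat x')-H(\hat x)\big)-(\rho(x')-\rho(x))_+.\tag{5}$$
If $L$ is optimal and $x\ne x'$ lie in $E$, then $L(x')>0$. Hence $D_L(x')=0\le D_L(x)$, and Lemma 2 follows. ∎

## Appendix B. Proof of Lemma 3

The function $g(x)=\inf_{y\in E}(L(y)+|x-y|)$ is $1$-Lipschitz. On $E$, the difference $L-g$ is nonnegative and has supremum $\eta$.

We use an elementary selection fact. For bounded measurable $f$ on $E$ and $\varepsilon>0$, some $z\in E$ satisfies $f(z)\ge\sup_Ef-\varepsilon$ and $|\{f>f(z)\}|\le\varepsilon$. Indeed, take a maximizer if there is one. Otherwise use continuity of measure along a maximizing sequence.

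Assume $\eta>0$ and take $\varepsilon<\eta/2$. Select $x'$ for $f=L-g$, and then select $x$ for $f=-L-|\cdot-x'|$. By the triangle inequality, $A^+(\hat x')$ and $A^-(\hat x)$ lie in the respective strict superlevel sets. So both have measure at most $\varepsilon$. Also,
$$e:=L(x')-L(x)-|x-x'|\ge\eta-2\varepsilon.$$
Lemma 2 gives $|A^-(\hat x')|+|A^+(\hat x)|\le b^{-3}\delta+2\varepsilon$.

These two sets cover $B(x,e/2)\cap\mathcal D$. Indeed, if $y$ lies in this ball and outside $A^+(\hat x)$, then
$$L(y)+|y-x'|\le L(x)+2|x-y|+|x-x'|<L(x').$$
As $e\le2M$, the covered set has measure at least $ce^d$. Letting $\varepsilon\to0$ gives $\eta^d\le C\delta$.

Finally, fix any $x\in E$. If $A^-(\hat x)\cap E$ is empty, then $H(\hat x)\le0$. Otherwise, selection for $f=-L-|\cdot-x|$ with small $\varepsilon$ gives $z\in A^-(\hat x)\cap E$ with $H(\hat z)\le\varepsilon$. By Lemma 2, $H(\hat x)\le\varepsilon+b^{-3}\delta$. The lower bound is symmetric. ∎

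## Appendix C. Proof of Lemma 4

Put $\Lambda=b^{-3}K\ge1$. For $\xi=(x,t)$, let
$$V(\xi;a)=H(x,t+a)-H(x,t-a).$$
By Lemma 2, for $z,z'\in E$,
$$\hat z\preceq(x,t-a)\ \text{ and }\ (x,t+a)\preceq\hat z'\quad\Longrightarrow\quad V(\xi;a)\le\Lambda|z-z'|.\tag{6}$$
This implication and Lemma 3 are unchanged by reversing the vertical axis, which exchanges $A^+$ and $A^-$. We may therefore treat one sign at a time.

We need three auxiliary lemmas. For them, fix $\xi=(x,t)$ and numbers $0<a\le\eta<r$ with $B(x,2r)\subset\mathcal D$. Let $\mathbb B$ be the closed ball of radius $r$ about $x$, and let $|B_a|$ be the volume of a ball of radius $a$. For $y\in\mathbb B$, define
$$f^\pm(y)=\frac{|A^\pm(\xi)\cap B(y,a)|}{|B_a|},\qquad y^\pm=(y,\,t\pm|y-x|).$$
The functions $f^\pm$ are $C/a$-Lipschitz. The *walls* are the compact sets
$$\Sigma^\pm=\{y\in\mathbb B:f^\pm(y)=1/4\}.$$
In all three lemmas we assume
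$$v:=V(\xi;8a)\le c_0a^{2d-1}/\Lambda,\tag{7}$$
where $c_0=c_0(d)$ is sufficiently small. In particular, $v\le|B_a|/8$.

**Lemma 6.** *Fix a sign. If $y_1,\dots,y_n\in\Sigma^\pm$ have pairwise distances at least $a$, then*
$$\sum_iV(y_i^\pm;5a)\le C_d\Lambda v/a^{d-1}\le|B_a|/8.$$

*Proof.* Consider the minus sign. Put $u(z)=L(z)+|z-x|-t$ and $N=\{-8a\le u<8a\}$. Then $A^-(\xi)=\{u<0\}$ and $|N|\le v$. In $B=B(y_i,a)$, the sets
$$X=B\cap E\cap\{u<-8a\},\qquad Y=B\cap E\cap\{u\ge8a\}$$
each have measure at least $|B_a|/8$.

Let $t_i=t-|y_i-x|$. We have $L\le t_i-7a$ on $X$ and $L\ge t_i+7a$ on $Y$. By (6),
$$\operatorname{dist}(X,Y)\ge w:=V(y_i^-;5a)/\Lambda.$$
If $w>0$, the function $\varphi=\min(1,\operatorname{dist}(\cdot,X)/w)$ equals $0$ on $X$ and $1$ on $Y$. Its gradient vanishes almost everywhere on these sets and is bounded by $1/w$. The $L^1$ Poincaré inequality on $B$ gives
$$\frac{|B_a|}8\le\inf_{\gamma\in\mathbb R}\int_B|\varphi-\gamma|\le C_d\,a\int_B|\nabla\varphi|\le\frac{C_d\,a\,|N\cap B|}w.$$
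Thus $V(y_i^-;5a)\le C_d\Lambda a^{1-d}|N\cap B(y_i,a)|$. The balls have bounded overlap, so we may sum over $i$. The second inequality follows from (7). ∎

**Lemma 7.** *If $y,y'$ lie in one connected component of $\Sigma^\pm$, then $|y-y'|\le\eta/2$. If moreover $x$ lies on the segment $[y,y']$, then $f^\mp(y)\ge5/8$.*

*Proof.* Consider $\Sigma^-$ and write $t_y=t-|y-x|$. Choose a maximal $a$-separated set $\{y_i\}\subset\Sigma^-$. Let $Z$ be the union of $\mathcal D\setminus E$ and all the sets
$$A^-(y_i,t_{y_i}+5a)\setminus A^-(y_i,t_{y_i}-5a),\qquad A^+(y_i,t_{y_i}-5a)\setminus A^+(y_i,t_{y_i}+5a).$$
By Lemma 6, $|Z|\le|B_a|/8$.

The open balls $B(y_i,a)$ cover $\Sigma^-$. For $w\in B(y_i,a)$ and $|s|\le3a$,
$$(y_i,t_{y_i}-5a)\preceq(w,t_w+s)\preceq(y_i,t_{y_i}+5a).$$
So for $z\notin Z$, membership of $z$ in $A^\pm(w,t_w+s)$ is locally constant in $(w,s)\in\Sigma^-\times[-3a,3a]$. It is therefore constant as $s$ varies and $w$ ranges over one component.

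If $z\in B(y,a)\setminus A^-(\xi)$, then $L(z)>t_y-a$, so $z\in A^+(y,t_y-3a)$. If also $z\notin Z$, it follows that $z\in A^+(y',t_{y'}+3a)$. Hence
$$L(z)>t_{y'}+2a+|y-y'|\tag{8}$$
on at least $5/8$ of $B(y,a)$.

Likewise, every $z'\in(B(y,a)\cap A^-(\xi))\setminus Z$ lies in $A^-(y,t_y+3a)$, and hence in $A^-(y',t_{y'}-3a)$. Such points fill at least $1/8$ of the ball and satisfy
$$L(z')<t_{y'}-2a-|y-y'|.$$
Since $L(z)-L(z')\le2a+\eta$, the first claim follows.

If $x\in[y,y']$, the right side of (8) equals $t+|y-x|+2a$, which exceeds $t+|z-x|$. So the points in (8) lie in $A^+(\xi)$. ∎

Call a line segment in $\mathbb B$ *free* if its length exceeds $\eta$ and $\max(f^+,f^-)<1/4$ on it.

**Lemma 8.** *There is no free segment.*

*Proof.* We use the Phragmén–Brouwer property of a closed Euclidean ball [11]: if a closed subset meets every path between two points outside it, then so does one of its connected components.

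Suppose $T$ is free. Call a component of $\Sigma^+$ or of $\Sigma^-$ a *barrier* if it meets every path in $\mathbb B$ from $x$ to $T$.

*A barrier exists.* Points of $B(x,a)$ outside $A^+(\xi)\cup A^-(\xi)$ belong to the set $N$ of Lemma 6. So $f^+(x)+f^-(x)\ge7/8$, and one of the two values exceeds $1/4$. The corresponding wall meets every path from $x$ to $T$. Since $T$ is connected and misses both walls, one component of this wall is a barrier.

*Every barrier surrounds $x$.* Let $\Gamma$ be a barrier and $y\in\Gamma$. By Lemma 7, $\Gamma$ lies in the closed ball $B'$ of radius $\eta/2$ about $y$. The set $\mathbb B\setminus B'$ is path connected because $d\ge2$, and it meets $T$ because $T$ is longer than $\eta$. Hence $x\in B'$, and so $B'$ misses $\partial\mathbb B$. Every point of $\partial\mathbb B$ can thus be joined to $T$ without meeting $\Gamma$. Consequently every radius of $\mathbb B$ meets $\Gamma$.

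*Every barrier has another outside it.* Say $\Gamma\subset\Sigma^-$. By the previous step, each $y\in\Gamma$ has a partner $y'\in\Gamma$ with $x\in[y,y']$. Lemma 7 gives $f^+\ge5/8$ on $\Gamma$.

Fix $y\in\Gamma$. Some component $\Gamma'$ of $\Sigma^+$ meets every path from $y$ to $T$. Since $\Gamma$ is connected and disjoint from the closed set $\Gamma'$, it lies in one path component of $\mathbb B\setminus\Gamma'$. So $\Gamma'$ meets every path from $\Gamma$ to $T$, and is itself a barrier. By the previous step applied to $\Gamma'$, the outward radial segment from $y$ to $\partial\mathbb B$ meets $\Gamma'$. At the meeting point $f^+=1/4$, so this point is at least $ca$ farther from $x$ than $y$ is.

Repeating the last step produces points of $\mathbb B$ arbitrarily far from $x$, a contradiction. ∎

**Proof of Lemma 4.** Put $r=R/3$, $a=e/16$, $t=L(x)+8a$ and $\xi=(x,t)$. By Lemma 3, a small constant in the hypothesis $\delta\le cR^d$ ensures
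$$16a\le\eta\le r/(100\sqrt d).$$
We have $\hat x=(x,t-8a)$ and $(x,t+8a)\preceq\hat x'$. Therefore
$$v=V(\xi;8a)\le H(\hat x')-H(\hat x),\qquad|H(\xi)|\le C\delta,\qquad|t-g(x)|\le2\eta.$$
It suffices to prove $v\ge cr^{d-1}a^{2d-1}/\Lambda^2$. We may assume (7), since otherwise this already holds.

Call $y\in\mathbb B$ *regular* if some $w$ with $|w-y|=r/2$ satisfies $|g(w)-g(y)|<r/2-10\eta$. Suppose $y$ is regular and $\zeta=(y,s)$ has $|s-g(y)|\le2\eta$. For $z\in E\cap B(w,3\eta)$,
$$|L(z)-s|<r/2-4\eta<|z-y|.$$
So a segment of length $2\eta$ centered at $w$ is free for $\zeta$ at every scale $a'\le\eta$. Since $B(y,2r)\subset\mathcal D$, Lemma 8 shows that (7) fails for $\zeta$:
$$V(\zeta;8a')>c_0(a')^{2d-1}/\Lambda.\tag{9}$$

In particular, $x$ is not regular. The sphere $|w-x|=r/2$ is connected. So, after reversing the vertical axis if necessary, $g\le g(x)-r/2+10\eta$ on the whole sphere. As $g$ is $1$-Lipschitz,
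$$0\le g(z)-g(x)+|z-x|\le10\eta\qquad\text{for }|z-x|\le r/2,\tag{10}$$
and $g(z)\le g(x)+|z-x|-r+10\eta$ for all other $z$. It follows that $A^+(\xi)\cap E\subset B(x,7\eta)$. Together with $|H(\xi)|\le C\delta$, this gives $|A^\pm(\xi)|\le C\delta$. By Markov's inequality,
$$|\{y\in\mathbb B:\max(f^+,f^-)(y)\ge1/4\}|\le C\delta.$$

Choose a closed axis-parallel cube of side $r/(8\sqrt d)>\eta$ inside the annulus $r/8\le|y-x|\le r/4$. Since $\delta\le cR^d$, the last set occupies at most half of this cube. So at least half of its segments parallel to $\mathbf e_1$ contain a point where $\max(f^+,f^-)<1/4$. None of these segments is free, so each meets a wall.

Projecting along $\mathbf e_1$ shows that one of the two walls contains at least $c(r/a)^{d-1}$ points of the cube that are $a$-separated. By Lemma 6, one such point $y$ has
$$V(y^\pm;5a)\le C\Lambda v/r^{d-1}.\tag{11}$$

This point is regular. Indeed, for $w=y+\frac r2\frac{x-y}{|x-y|}$, (10) gives
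$$|g(w)-g(y)|\le r/4+10\eta<r/2-10\eta.$$
Also, $B(y,a)$ contains points of $E$ both inside and outside $A^\pm(\xi)$. So the height of $y^\pm$ is within $\eta+2a\le2\eta$ of $g(y)$. Apply (9) with $\zeta=y^\pm$ and $a'=5a/8$. Comparison with (11) gives $v\ge cr^{d-1}a^{2d-1}/\Lambda^2$. ∎

## Appendix D. Proof of Theorem 2

Let $U=[1/4,3/4]^d$. As $|U|\le1/4$, we can fix a smooth $\psi$ on $\mathcal D$ with $0\le\psi\le3/2$, $\int\psi=1$ and $\psi=0$ on $U$. For $\lambda\ge1$,
$$q_0=\tau-\psi/\lambda\tag{12}$$
is a probability density with values in $[1/2,2]$. We will construct a loss first and then perturb $q_0$ to make that loss optimal. We may take $\varepsilon$ small in terms of $d$.

**The loss.** For $0<a\le\varepsilon/100$, put $\sigma=\varepsilon a^{1-d}\ge100$ and $w=a/\sigma$. Let $\varphi_a$ interpolate the following values linearly and vanish beyond the last node.

| $r$ | $0$ | $w$ | $w+2w/\sigma$ | $3w+2w/\sigma$ | $a$ | $a+3w$ |
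|---|---|---|---|---|---|---|
| $\varphi_a(r)$ | $2a$ | $a$ | $-a$ | $-3a$ | $-3a$ | $0$ |

Its successive slopes are $-\sigma,-\sigma^2,-\sigma,0,\sigma,0$. Choose such numbers $a_j\downarrow0$ and disjoint closed balls $B_j\subset[3/8,5/8]^d$ with centers $z_j$ and radii $20a_j$. Set
$$L(x)=\tfrac12\min\big(\tfrac18,\operatorname{dist}(x,U^c)\big)+\sum_j\varphi_{a_j}(|x-z_j|).$$
This function is nonnegative and vanishes outside $U$. Its first term is constant on each $B_j$.

Suppose $|L(x)-L(y)|>|x-y|$. Then $x$ or $y$ lies in the support of a summand. If $a_j$ is the largest scale involved, then $|L(x)-L(y)|\le|x-y|/2+5a_j$, so both points lie in $B(z_j,12a_j)$. Thus $A^\pm(\hat x)\subset B_j$ for $x\in B_j$, and these sets are empty for $x\notin\bigcup_jB(z_j,12a_j)$.

**The sets $A^\pm$ vary slowly.** We claim that
$$|A^\pm(\hat x)\,\triangle\,A^\pm(\hat x')|\le C\varepsilon|x-x'|.\tag{13}$$
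By the localization above and subdivision of segments, it suffices to prove this for each $x\in B_j$ and all $x'\in B_j$ close enough to $x$. Write $a=a_j$ and $\beta=|x-x'|+|L(x)-L(x')|$. The symmetric difference lies in
$$N=\{y\in B_j:\big|L(y)-L(x)\mp|x-y|\big|\le\beta\}.$$

On each of the four sloping pieces, $L(y)\mp|x-y|$ is monotone along rays from $z_j$, with slope at least $\sigma-1$ in absolute value. These pieces contribute at most $Ca^{d-1}\beta/\sigma$ to $|N|$. On each of the two flat pieces, $N$ lies in a spherical shell about $x$, so these contribute at most $Ca^{d-1}\beta$.

If $x$ is outside the closed annulus of slope $-\sigma^2$, then $\beta\le2\sigma|x-x'|$. Hence $|N|\le Ca^{d-1}\sigma|x-x'|=C\varepsilon|x-x'|$.

If $x$ is in that annulus, then $|x-z_j|\le2w$ and $\beta\le2\sigma^2|x-x'|$. For $y$ on the inner flat piece, $|L(x)-L(y)|\ge2a$ and $|x-y|\le a+2w$. For $y$ on the outer one, $|L(x)-L(y)|\le a$ and $|x-y|\ge a+w$. So $N$ misses both flat pieces once $\beta<w$, and again $|N|\le C\varepsilon|x-x'|$. This proves (13).

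**The density.** On bounded Borel functions, define
$$\mathcal Tf(x)=f(x)\,|A^-(\hat x)|-\int_{A^+(\hat x)}f.$$
This operator has norm at most $C\varepsilon^d$, and $\int\mathcal Tf=0$ by Fubini's theorem. Hence $q=q_0+\mathcal Tq$ has a solution, with $\int q=1$ and $1/3\le q\le3$. By (13),
$$|q(x)-q(x')|\le|q_0(x)-q_0(x')|+\tfrac12|q(x)-q(x')|+C\varepsilon|x-x'|.$$
So $q$ is $C(\varepsilon+1/\lambda)$-Lipschitz, which gives the stated bound after rescaling $\varepsilon$. Moreover,
$$D_L=\tau-q+\mathcal Tq=\psi/\lambda.$$
Thus (3) holds and $L$ is optimal.

**Every optimal loss is steep.** Fix $j$ and write $a=a_j$. Consider the following open annuli about $z_j$:

- $X'$, the part of the first piece where $a+10w<\varphi_a<a+20w$;
- $X$, the part of the third piece where $-a-20w<\varphi_a<-a-10w$;
- $Y=\{y:a+3w<|y-z_j|<a+4w\}$.

Distances from $X\cup X'$ to $Y$ lie in $[a/2,\,a+8w]$. So for $(x,y,x')\in X\times Y\times X'$,
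$$L(x')-L(y)>|x'-y|,\qquad L(y)-L(x)>|x-y|.$$
By Lemma 1, every optimal $L'$ satisfies $L'(x')-L'(x)\ge a$ for almost every $(x,x')\in X\times X'$. A nonempty open set of these pairs has
$$|x-x'|<50w/\sigma=50\varepsilon^{-2}a^{2d-1}.$$
Since $a_j\to0$, no version of $L'$ is $\alpha$-Hölder on $U$ for $\alpha>1/(2d-1)$. ∎

## Appendix E. Proof of Lemma 5 and Theorem 3(i)

**Proof of Lemma 5.** Partition $E$ into classes according to the half-open grid cube of side $a/d$ that contains
$$(L(x)-x_1,\,x_2,\dots,x_d).$$
By the oscillation bound, there are at most $Ca^{-d}$ classes. If $x,y$ are in one class and $y_1\ge x_1$, then $e=L(y)-L(x)-|x-y|$ satisfies $|e|<a$. There are two cases.

- If $e>0$, then $y\in A^+(\hat x)\setminus A^+(x,L(x)+a)$.
- If $e\le0$, then $x\in A^-(y,L(y)+a)\setminus A^-(\hat y)$.

In either case, one of the two points is counted in the quantity $V^+$ of the other. Let $F$ be the part of a class on which $V^+(\cdot\,;a)\le v$. Then
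$$|F|^2/2\le\int_FV^+(x;a)\,dx\le v|F|,$$
so $|F|\le2v$. Sum over the classes. The claim for $V^-$ follows by applying this argument to $-L$. ∎

**Proof of Theorem 3(i).** Constants may now also depend on $s$ and $K$. By Lemma 5 with $v=0$, we can remove a null set from $E$ so that $V^+(x;a)>0$ for all $x\in E$ and $a>0$.

It suffices to treat the direction $\mathbf e_1$. Partition $\mathcal D$ into progressions $z,z+h\mathbf e_1,z+2h\mathbf e_1,\dots$ with $z\in[0,h)\times[0,1]^{d-1}$. Almost every progression lies in $E$. We must bound the variation of $L$ along a progression, integrated over $z$. The set of starting points $z$ has measure $h$.

Call a step *steep* if $L$ changes by more than $h$ in absolute value. By Lemma 2 and the positivity of $V^+$, on a steep step $\rho$ moves strictly in the same direction as $L$. List the steep steps in order, and call a maximal group of consecutive entries with equal sign a *run*. On a stretch containing at most one run, the variation of $L$ is at most its oscillation plus twice the length of the stretch.

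Progressions with fewer than $k=\lceil s\rceil$ runs therefore contribute at most $Ch$ in total. Cut every other progression, from left to right, into blocks of $k$ runs, allowing up to $2k-1$ runs in the last block. Let $\ell$ be the length of a block and $O$ the oscillation of $L$ over its points. The variation on the block is at most $2kO+2\ell$.

The oscillation of $\rho$ on a block is at most $K\ell^s$. For $k=1$ this is the Hölder condition. For $k\ge2$, the alternating increments give $k-1$ distinct zeros of $\partial_1\rho$. By Rolle's theorem, each of $\partial_1\rho,\dots,\partial_1^{k-1}\rho$ vanishes somewhere on the segment spanned by the block. The bound follows by integrating $|\partial_1^{k-1}\rho|\le K\ell^{s-k+1}$ repeatedly.

Blocks with $O\le4\ell$ contribute at most $Ch$. In any other block, each point $x$ has a partner whose loss differs from $L(x)$ by at least $O/2$. Lemma 2 then gives
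$$\min_\pm V^\pm(x;O/4)\le C\ell^s.$$
Let $F_j$ be the set of starting points of steps in such blocks with $2^{-j-1}<\ell\le2^{-j}$. These sets are disjoint, and $0\le j\le\log_2(1/h)$. Regard $O$ as a function on $F_j$. By Lemma 5,
$$\int_{F_j}O\le\int_0^\infty\min\big(|F_j|,\,C2^{-js}a^{-d}\big)\,da\le C2^{-js/d}|F_j|^{1-1/d}.$$

A block has $\ell/h$ steps. So the integrated variation is at most
$$Ch+Ch\sum_j2^{j(1-s/d)}|F_j|^{1-1/d}\le Ch+Ch\Big(\sum_{0\le j\le\log_2(1/h)}2^{j(d-s)}\Big)^{1/d},$$
by Hölder's inequality and $\sum_j|F_j|\le1$. Evaluating the sum gives the three cases. ∎

## Appendix F. Proof of Theorem 4(i)

Constants may depend on $K>0$. Since $S^*_\kappa\le S(0)\le\sqrt d$, we may assume $\kappa\ge4$. We first approximate $L$ by a Lipschitz function and then improve the approximation by one proximal step.

Let
$$L_0(x)=\inf_{y\in E}\big(L(y)+\tfrac\kappa2|x-y|\big).$$
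This function is $\kappa/2$-Lipschitz, and $0\le L-L_0\le2M$ on $E$. If $x\in E$ and $L(x)-L_0(x)>a$, some $y\in E$ satisfies
$$e:=L(x)-L(y)-|x-y|>a+\tfrac\kappa4|x-y|.$$
By Lemma 2, $V^-(x;e)\le Ce/\kappa$. Choose $j\ge0$ with $2^ja\le e<2^{j+1}a$. Then $V^-(x;2^ja)\le C2^ja/\kappa$. Summing Lemma 5 over $j$ gives
$$|\{L-L_0>a\}|\le C\kappa^{-1}a^{1-d}.$$
Therefore
$$\|L-L_0\|_2^2\le\int_0^{2M}2a\min\big(1,C\kappa^{-1}a^{1-d}\big)\,da\le C\begin{cases}\kappa^{-2/(d-1)},&d\ge4,\\ \kappa^{-1}\log(2\kappa),&d=3.\end{cases}\tag{14}$$

Let $F$ minimize
$$S(F)+\frac K\kappa\int(F-L_0)^2p$$
over nonnegative $F\in L^2$. A minimizer exists because the functional is convex, continuous and coercive. As in Appendix A, on a set of full measure,
$$D_F+\frac{2K}\kappa(F-L_0)\ge0,\qquad\text{with equality where }F>0.$$
Take $x,x'$ in this set with $F(x')-F(x)>|x-x'|$. Then $F(x')>0$, and (5) applied to $F$ gives
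$$(F-L_0)(x')-(F-L_0)(x)\le\frac\kappa{2K}\big(D_F(x)-D_F(x')\big)\le\frac\kappa2|x-x'|.$$
Thus $F$ has a $\kappa$-Lipschitz version. Comparing $F$ with the competitor $L$ yields
$$S^*_\kappa\le S(F)\le S^*+\frac K{b\kappa}\|L-L_0\|_2^2.$$
Now apply (14). ∎

## Appendix G. Proof of Theorems 3(ii) and 4(ii)

Here constants depend on $d$ and $s$. Take $U$ and $q_0$ as in (12). Fix a nonzero smooth $\varphi$ with $0\le\varphi\le1$ and compact support in $(0,1)^d$. For small $h$, put
$$\chi(x)=h^s\sum_z\varphi\big((x-z)/h\big),\qquad q(x)=q_0(x)+\chi(x)-\chi(x-h\mathbf e_1),$$
where $z$ ranges over the points of $2h\mathbb Z^d$ with $z+[0,2h]^d\subset U$.

The two perturbations have disjoint supports inside $U$, and $\int\chi\ge ch^s$. The function $q$ is a probability density with values in $[1/3,3]$. Derivatives of $\chi$ of order $j\le\lceil s\rceil$ are bounded by $Ch^{s-j}$. Hence $q\in\mathcal C^s(K_0)$ with $K_0$ independent of $h$ and $\lambda$.

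For every integrable $F\ge0$, dropping nonnegative terms in (2) gives
$$J(F)\ge\int\chi(x)\big(F(x+h\mathbf e_1)-F(x)\big)\,dx\ge-h^s\,\omega(F,h).\tag{15}$$
On the other hand,
$$J\big(a\mathbf 1_{\{\chi>0\}}\big)\le-a\int\chi+3\int_{\mathbb R^d}(a-|z|)_+\,dz\le-cah^s+Ca^{d+1}.$$
Taking $a$ to be a small multiple of $h^{s/d}$ yields
$$\min J\le-c_1h^{s+s/d}.\tag{16}$$
By (15) and (16), every optimal loss has $\omega(L,h)\ge c_1h^{s/d}$. This proves Theorem 3(ii).

A $\kappa$-Lipschitz function $F$ has $\omega(F,h)\le\kappa h$. The same two inequalities therefore give
$$S^*_\kappa-S^*\ge c_1h^{s+s/d}-\kappa h^{s+1}.$$
Choose $h=c_2\kappa^{-d/(d-s)}$, with $c_2$ so small that $h\le h_0$ and the second term is at most half the first. This proves Theorem 4(ii). ∎
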